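# All-or-Nothing Generalized Assignment on Identical Bins: A Randomized 7.67-Approximation for Groups of up to $(1-\delta)m$ Items

Claude

*Autonomous unpublished manuscript*

## Abstract

In the *all-or-nothing generalized assignment problem* (AGAP), items arranged in groups are packed into $m$ bins. The utility of an item depends on its bin, no bin may hold two items of one group, and a group earns its utility only when all of its items are packed. For identical bins, Adany et al. gave a $(19+\varepsilon)$-approximation when every group has at most $m/2$ items.

We improve the ratio and weaken the hypothesis. For every fixed $\delta>0$, we give a randomized polynomial-time $7.67$-approximation for AGAP with identical bins and groups of at most $(1-\delta)m$ items. The ratio does not depend on $\delta$, but the running time does.

We also show that $\delta$ cannot be allowed to vanish. Let $\delta(m)$ be any computable function tending to zero. Under the Exponential Time Hypothesis, instances with groups of at most $(1-\delta(m))m$ items have no deterministic polynomial-time constant-factor approximation, even when all utilities equal 1. The same holds for randomized algorithms under the randomized form of the Parameterized Inapproximability Hypothesis.

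## 1 Introduction

A broadcaster that sells an advertising campaign is paid only if every ad of the campaign is aired. The ads must go to different commercial breaks, the breaks have limited length, and the value of an ad depends on who watches its break. Adany et al. [1] introduced *all-or-nothing* GAP (AGAP) to model the choice of campaigns together with their schedule. Their algorithm applies when no campaign needs more than half of the breaks. We consider campaigns that may need any fixed fraction of the breaks smaller than one.

Write $[k]=\{1,\dots,k\}$. An instance has $m$ bins and $N$ items, partitioned into groups $G_1,\dots,G_n$ with $|G_i|=k_i\le m$. Throughout the paper the bins are identical, with capacity 1. Item $\ell$ has size $s_\ell\in(0,1]$ and utility $a_{\ell j}\ge0$ in bin $j$. We write $s(X)$ for the total size of a set $X$ of items, and call the total size of the items in a bin its *load*.

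A packing of some of the items is *admissible* if all loads are at most 1 and no bin contains two items of the same group. A group is *satisfied* if all its items are packed. We seek an admissible packing that maximizes the utility of the items in satisfied groups, and denote this maximum by $OPT$. A randomized algorithm is a *$\rho$-approximation* if it always returns an admissible packing and its expected utility is at least $OPT/\rho$.

Large groups cause a specific difficulty. Reinserting an item that was removed from a bin requires another bin that has room and holds no item of the same group. If the group occupies nearly all the bins, the few that it avoids may be filled by large items of other groups. Keeping the total selected size below a fixed fraction of $m$ therefore no longer guarantees a packing.

### 1.1 Our Results

Let
$$\rho^*=1+\frac{e}{e-1}+\frac{2}{1-e^{-1/2}}<7.665 .$$
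Our main result (Theorem 2.9) is a randomized polynomial-time $(\rho^*+\varepsilon)$-approximation for instances with $k_i\le(1-\delta)m$ for all $i$, where $\varepsilon,\delta>0$ are arbitrary constants. The table compares our results with Theorem 2.4 of [1], which is the best published guarantee we know of for general sizes and utilities.

| Items per group (identical bins) | Adany et al. [1] | This paper |
|---|---|---|
| at most $m/2$ | $19+\varepsilon$ | $7.67$ |
| at most $(1-\delta)m$, fixed $0<\delta<1/2$ | not covered | $7.67$ |
| at most $(1-\delta(m))m$, computable $\delta(m)\to0$ | not covered | no constant, under PIH |

The last row is Theorem A.1. It assumes the Parameterized Inapproximability Hypothesis (PIH), which follows from the Exponential Time Hypothesis (ETH) [8]. For randomized algorithms it assumes the randomized form of PIH. Under the latter assumption, our cardinality hypothesis is essentially the weakest that allows a constant ratio, and the exponent of the running time has to depend on $\delta$. We do not claim that the constant $\rho^*$ is optimal.

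**Technical Contribution.** We split the groups of an optimal packing into *heavy* and *light* ones. The split measures each item against the space left by the largest item of its bin, which may be arbitrarily small.

There are only constantly many heavy groups, so they can be guessed. We prove by an exchange argument that deleting one of them allows us to empty $m^{2/3}$ bins at negligible further cost. These bins absorb the errors made in rounding a configuration LP.

For the light groups we use an LP that assigns each selected group twice. One assignment earns the utility. The other certifies that the small items of the group can share bins with the large items of other groups. We sample groups at about half their LP rate. A random half of the bins then follows the first assignment, and the other half is rebuilt from the second.

### 1.2 Related Work

Besides their approximation for groups of at most $m/2$ items, Adany et al. [1] give a randomized PTAS for a fixed number of bins. They prove that ratios below $e/(e-1)$ are NP-hard, and that non-identical bins rule out any constant ratio unless $NP=ZPP$. Their results leave open whether a constant ratio is possible for identical bins and unrestricted groups.

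Kulik, Sarpatwar, Schieber and Shachnai [9] study Group GAP, in which items of one group may share a bin. They obtain a 6-approximation when each group has total size at most $m/2$. Chen and Zhang [2] study the case of Group GAP with bin-independent utilities. Packings for these problems need not be admissible for AGAP. Sarpatwar, Schieber and Shachnai [10] consider a scheduling variant with time windows, in which the items of a group are identical and utilities do not depend on the bins. Doron-Arad, Kulik and Shachnai [4] give an asymptotic PTAS for packing all groups admissibly into the fewest bins.

Several of our ingredients come from earlier work. The division into a maximization phase and a filling phase, and the balanced coloring used in the latter, are from [1]. Reserving half of the total capacity is the approach of [9]. Both papers split an overfull bin and keep the better part. The first step of our rounding for heavy groups is that of Fleischer et al. [7], and our blocks of bins are a form of linear grouping [6]. The hardness proof combines the consistency graph of [5], the encoding of an equality by two opposite inequalities as in [3], and geometrically separated sizes as in Theorem A.5 of [1].

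## 2 Approximation Algorithm for AGAP

In this section $\delta\in(0,1)$ is fixed and $k_i\le(1-\delta)m$ for all $i$. The algorithm returns the best of three packings.

- **Single group.** The best packing of one group, found by maximum-weight matching.
- **Heavy groups.** A packing of constantly many groups (Section 2.2).
- **Light groups.** A packing built by a maximization phase and a filling phase (Sections 2.3 and 2.4).

### 2.1 Preliminaries

Fix a rational $\varepsilon\in(0,1/20]$ and define the constants
$$K_0=\Big\lceil\frac2\varepsilon\Big\rceil,\quad K=\Big\lceil\frac{4K_0}{\varepsilon\delta}\Big\rceil,\quad \eta=K^{-5},\quad\theta=\eta^2,\quad c=\frac{1+1/\theta}{\eta},\quad t=\frac12-\varepsilon .$$
Note that $K\ge8/\varepsilon^2$ and that $c$ is an integer. Also put
$$h=\lceil m/K\rceil,\qquad h'=\lceil h/2\rceil,\qquad \Delta=\lceil m^{2/3}\rceil .$$

For every fixed number of bins, Theorem 3.2 of [1] gives a randomized polynomial-time algorithm with expected utility at least $(1-\varepsilon)OPT$. We may therefore assume that $m$ exceeds a sufficiently large constant depending on $\varepsilon$ and $\delta$. Terms written $o(\cdot)$ refer to $m\to\infty$ and are uniform over instances. In particular, $\Delta=o(h)$ and $h\le2m/K$.

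Any one-to-one assignment of a single group to the bins is admissible. Its utility is therefore at most $OPT$, and so is every $a_{\ell j}$.

Fix an optimal packing $p^*$ that contains only satisfied groups. Let $\gamma_j$ be 1 minus the size of the largest item in bin $j$, with $\gamma_j=1$ for an empty bin. An item in bin $j$ is *coarse* if it is the largest item there (with ties broken arbitrarily) or has size more than $\theta\gamma_j$. The other items are *fine*. The fine items of bin $j$ have total size at most $\gamma_j$, and the bin has at most $1+1/\theta$ coarse items.

A group packed by $p^*$ is *heavy* if it has more than $\eta m$ coarse items, and *light* otherwise. There are at most $c$ heavy groups. Write $OPT=P_H+P_L$, where $P_H$ and $P_L$ are the utilities of the heavy and light groups in $p^*$.

We will use the following standard estimate. Let $\varphi(x)=(1-e^{-x})/x$, a decreasing function of $x>0$.

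**Lemma 2.1** *Suppose that independent sources each emit at most one element from a finite set, and that every element has a weight in $(0,1]$ and a non-negative value. Suppose that the expected emitted weight is at most $x$. Let $\Phi$ be the optimal value of the fractional knapsack problem with capacity 1 on the emitted elements. Then $\mathbb E[\Phi]$ is at least $\varphi(x)$ times the expected emitted value.*

**Proof:** Let $W_u$ be the total weight of the emitted elements whose ratio of value to weight exceeds $u$. The emitted value equals $\int_0^\infty W_u\,du$, and $\Phi=\int_0^\infty\min\{1,W_u\}\,du$. Write $W_u=\sum_iX_i$, where $X_i\in[0,1]$ is the contribution of source $i$. Since $\min\{1,W_u\}\ge1-\prod_i(1-X_i)$, independence gives
$$\mathbb E[\min\{1,W_u\}]\ge1-e^{-\mathbb E[W_u]}\ge\varphi(x)\,\mathbb E[W_u].$$
Integrating over $u$ proves the lemma. ∎

When all weights are 1, $\Phi$ is the largest emitted value.

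### 2.2 Heavy groups

**Lemma 2.2** *Consider an admissible packing, of utility $P$, of all the items in a nonempty collection $\mathcal H$ of at most $c$ groups. There is a group $G^*\in\mathcal H$, of utility $P^*$ in this packing, such that $\mathcal H\setminus\{G^*\}$ has an admissible packing with at least $\Delta$ empty bins and utility at least $P-P^*-o(1)P$.*

**Proof:** Set aside the bins whose items have total utility more than $4P/(\delta m)$. There are at most $\delta m/4$ of them. Let $R=c^2\Delta+1$. Sort the other bins in non-increasing order of the size of their largest item, and let $Q$ consist of the first $cR$. Call the bins after $Q$ *plain*.

Let $x$ be the size of the largest item in the last bin of $Q$. If that bin is empty, then all plain bins are empty and any $G^*$ will do. Otherwise, some group $G^*$ owns the largest item in at least $R$ bins of $Q$. Delete $G^*$, and call $R$ such bins *roomy*. Every roomy bin now has load at most $1-x$, and every item in a plain bin has size at most $x$.

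We first show how to reduce the load of a plain bin $j$ to at most $1-x$ without bringing a new group into it. For each group $G$ present in $j$, take the unused roomy bin whose item from $G$ is smallest, counting a missing item as having size 0. If that item is smaller than the item of $G$ in $j$, exchange the two. In either case, mark the roomy bin as used. Its load remains at most $(1-x)+x=1$.

Let $j^\circ$ be a roomy bin that is still unused afterwards. For every group, the item in $j$ is now no larger than the item in $j^\circ$. Hence the load of $j$ is at most that of $j^\circ$, which is at most $1-x$.

To empty a bin, choose an unused plain bin $j_0$. For each of its at most $c$ items $\ell$, choose a different unused plain bin that holds no item of the group of $\ell$. Reduce the load of that bin as above, and move $\ell$ into it. This uses at most $c+1$ plain bins and $c^2$ roomy bins.

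The operation can be performed $\Delta$ times. An unused roomy bin always remains, by the choice of $R$. Each group is absent from at least $\delta m-\delta m/4-cR-(c+1)\Delta>0$ unused plain bins.

Apart from the deletion of $G^*$, we changed at most $3c^2\Delta=o(m)$ bins. Each of them had utility at most $4P/(\delta m)$, so the additional loss is $o(1)P$. ∎

From now on, $P^*$ is the value obtained by applying Lemma 2.2 to the heavy groups as packed by $p^*$. If there are no heavy groups, put $P^*=0$.

**Lemma 2.3** *In randomized polynomial time we can find an admissible packing with expected utility at least $(1-1/e)(P_H-P^*)-\varepsilon\,OPT$.*

**Proof:** We try every collection of at most $c$ groups and keep the best result. For a given collection, a *configuration* is a set of its items that fits in a bin and has at most one item per group. There are at most $(m+1)^c$ configurations. Solve the following LP in non-negative variables $z_{jC}$, skipping the collection if the LP is infeasible:
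$$\max\sum_{j,C}z_{jC}\sum_{\ell\in C}a_{\ell j}\quad\text{s.t.}\quad\sum_Cz_{jC}=1\ \ \forall j,\qquad\sum_j\sum_{C\ni\ell}z_{jC}=1\ \ \forall\ell,\qquad\sum_jz_{j\emptyset}\ge\Delta .$$
By Lemma 2.2, the value for some collection is at least $P_H-P^*-o(1)OPT$.

Each bin $j$ independently draws a configuration with probabilities $z_{jC}$. An item that occurs in some drawn configuration is packed in the most profitable bin that drew it. Apply Lemma 2.1 to each item, with the bins as sources, unit weights and $x=1$. The expected utility of the items packed so far is then at least $1-1/e$ times the LP value.

It remains to pack the *missing* items, which no bin drew. Call each unused occurrence of an item a *vacancy*. Fix a group and list its items $\ell_1,\ell_2,\dots$ in non-increasing order of size. Let $N_r$ be the number of occurrences of $\ell_1,\dots,\ell_r$ in the drawn configurations. Among these $r$ items, the number of missing items minus the number of vacancies is $r-N_r$.

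Scan the list, and put each missing item into an unused vacancy of an earlier item whenever one exists. This preserves admissibility. If $\ell_r$ is the last item for which no vacancy is available, then all earlier vacancies have been used. In that case exactly $r-N_r$ items of the group remain unpacked.

Each $N_r$ is a sum of $m$ independent indicators and has mean $r$. The number of bins that drew $\emptyset$ is also such a sum, with mean at least $\Delta$. By Hoeffding's inequality, except with probability
$$(cm+1)\exp\!\big(-\Delta^2/(2c^2m)\big)=o(1/m),$$
we have $r-N_r\le\Delta/(2c)$ for all groups and all $r$, and at least $\Delta/2$ bins drew $\emptyset$. We then give each remaining item its own empty bin.

In the exceptional case we return the empty packing. The utility forgone is at most $cm\cdot OPT$, so its contribution to the expectation is $o(1)OPT$. ∎

### 2.3 Light groups: maximization phase

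#### 2.3.1 The relaxation

An item is *tiny* if its size is at most $\theta$, *medium* if its size is in $(\theta,1/2]$, and *big* otherwise. A *label* is an integer $\tau$ with $K_0<\tau\le K$.

We enumerate all non-decreasing sequences $(r_\tau)$, indexed by the labels, with entries in $\{1\}\cup\{1-s_\ell:\ell\in[N]\}$. There are at most $(N+1)^K$ of them. For each sequence we solve the LP below, in variables $y_i,x_{\ell j},w_{\ell\tau}\in[0,1]$. The variable $w_{\ell\tau}$ is fixed to 0 unless $s_\ell\le\theta r_\tau$.

$$
\begin{aligned}
\max\quad&\sum_{\ell,j}a_{\ell j}x_{\ell j}\\
\text{s.t.}\quad&\sum_jx_{\ell j}=y_i\quad\forall i,\ \ell\in G_i, &&\sum_{\ell\in G_i}x_{\ell j}\le y_i\quad\forall i,j, &&(1)\\
&\sum_\ell s_\ell x_{\ell j}\le1\quad\forall j, &&\sum_{\ell\text{ big}}x_{\ell j}\le1\quad\forall j, &&(2)\\
&\sum_{\ell\text{ big},\ s_\ell>1-r_\tau}\ \sum_jx_{\ell j}\le\tau h\quad\forall\tau, && &&(3)\\
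&\sum_\tau w_{\ell\tau}\le y_i\quad\forall i,\ \ell\in G_i, &&\sum_{\ell\in G_i}\sum_\tau w_{\ell\tau}\ge(k_i-\eta m)y_i\quad\forall i, &&(4)\\
&\sum_{\ell\in G_i}w_{\ell\tau}\le hy_i\quad\forall i,\tau, &&\sum_\ell s_\ell w_{\ell\tau}\le(1+\varepsilon)hr_\tau\quad\forall\tau. &&(5)
\end{aligned}
$$

Only tiny items can have $w_{\ell\tau}>0$. Hence (4) implies
$$y_i>0\ \Longrightarrow\ G_i\text{ has at most }\eta m\text{ non-tiny items, and }s(G_i)\le2\eta m.\tag{6}$$

**Lemma 2.4** *For some enumerated sequence, the LP has value at least $P_L$.*

**Proof:** Sort the bins in non-decreasing order of $\gamma_j$, and cut the list into $K$ nonempty consecutive blocks of at most $h$ bins. Let $r_\tau$ be the largest $\gamma_j$ in block $\tau$. Let $x$ and $y$ describe the light groups as packed by $p^*$. The objective value is $P_L$, and (1) and (2) hold.

A big item of size more than $1-r_\tau$ is the largest item of a bin with $\gamma_j<r_\tau$. This bin lies in the first $\tau$ blocks, which gives (3).

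We define $w$ on the fine items of the light groups. Call the bins of the first $K_0$ blocks *early* and the others *late*. There are at most $K_0h\le\varepsilon\delta m/2$ early bins, so each group is absent from at least $\delta m/2$ late bins. Leave the fine items of late bins where they are. Spread each fine item of an early bin uniformly over the late bins from which its group is absent. Let $w_{\ell\tau}$ be the fraction of $\ell$ that now lies in block $\tau$.

Fractions move only to bins with no smaller $\gamma_j$, so $w_{\ell\tau}>0$ implies $s_\ell\le\theta r_\tau$. Every fine item is fully assigned, so (4) holds.

A late bin receives at most a $2/(\delta m)$ fraction of any moved item. From a group that was absent, it therefore receives at most $2K_0h/(\delta m)\le\varepsilon$ items in total. If the bin is in block $\tau$, the total size it receives from all groups is at most $2K_0hr_\tau/(\delta m)\le\varepsilon r_\tau$. Each bin of block $\tau$ thus holds at most one item of each group, and fine items of total size at most $(1+\varepsilon)r_\tau$. This gives (5). ∎

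#### 2.3.2 Sampling

Take an optimal LP solution, of value $V$. For each bin $j$ define
$$v_j=\sum_{\ell\text{ tiny}}s_\ell x_{\ell j},\qquad\beta_j=\sum_{\ell\text{ big}}x_{\ell j},\qquad d_j=tv_j+\frac\varepsilon2,\qquad\kappa_j=\frac12-d_j=t(1-v_j)+\frac\varepsilon2 .$$
We make the following random choices independently.

1. Each group $G_i$ is *selected* with probability $ty_i$.
2. Each selected group draws a one-to-one assignment $\pi$ of its items to bins, with $\Pr[\pi(\ell)=j]=x_{\ell j}/y_i$. This can be done in polynomial time by (1) and the integrality of the bipartite matching polytope. We say that $\ell$ *arrives* at bin $\pi(\ell)$.
3. Each item $\ell$ of a selected group $G_i$ receives label $\tau$ with probability $w_{\ell\tau}/y_i$, and no label with the remaining probability.
4. Each bin $j$ becomes *steady* with probability $1/2$, *open* with probability $(1-\varepsilon)(1-\beta_j)/2$, and *reserved* otherwise.

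Let $D$ be the set of open and reserved bins. Call $a_{\ell\pi(\ell)}$ the *worth* of $\ell$. Let $U_i$ be the total worth of $G_i$, with $U_i=0$ if the group is not selected, and let $U=\sum_iU_i$. Then $\mathbb E[U]=tV$.

Let $L_j$ be the total size of the tiny items arriving at $j$. The bin is *overloaded* if $L_j>d_j$.

Give each medium item arriving at $j$ the weight $\min\{1,s_\ell/\kappa_j\}$, and sort these items in non-increasing order of worth per unit weight. The *bundle* of $j$ is the shortest prefix of weight at least 1, or the whole list if there is no such prefix. Its last item has size at most $1/2$, and its other items have total size at most $\kappa_j\le1/2$.

Each bin now *retains* some of the items that arrive at it.

- A steady bin retains all its tiny arrivals and its bundle, unless it is overloaded, in which case it retains nothing. The retained size is at most $d_j+\kappa_j+1/2=1$.
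- A bin of $D$ at which some big item arrives retains only a big arrival of largest worth.
- An open bin with no big arrival retains either the last item of its bundle or the rest of the bundle, whichever has greater worth. The retained size is at most $1/2$.
- A reserved bin with no big arrival retains nothing.

**Lemma 2.5** *The expected worth of the retained items is at least $(1-e^{-1/2}-2\varepsilon)\,\mathbb E[U]$.*

**Proof:** Condition on a given item arriving at $j$. The tiny arrivals of the other groups have total size with mean at most $tv_j$ and variance at most $\theta/2$. The given item adds at most $\theta\le\varepsilon/4$ to $L_j$. By Chebyshev's inequality, $j$ is overloaded with conditional probability at most $8\theta/\varepsilon^2\le\varepsilon$.

Overloading therefore costs at most $\varepsilon\,\mathbb E[U]$, and we ignore it below. Fix a bin $j$. We show that, for each of the three kinds of items, it retains at least a fraction $(1-\varepsilon)(1-e^{-1/2})$ of the expected arriving worth.

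*Tiny items.* The fraction is $1/2$.

*Big items.* The expected number of big arrivals is $t\beta_j\le1/2$, and $j\in D$ with probability $1/2$. By Lemma 2.1 the fraction is at least $\varphi(1/2)/2=1-e^{-1/2}$.

*Medium items.* Put $u=(1-\beta_j)/2\in[0,1/2]$. By (2), the expected arriving weight is at most
$$\frac{t(1-v_j-\beta_j/2)}{\kappa_j}\le\frac{t(1-v_j)(1-\beta_j/2)}{\kappa_j}\le\frac12+u .$$
Let $\Phi$ be the fractional knapsack value of the medium arrivals. The worth of the bundle is at least $\Phi$.

No big item arrives with probability at least $1-t\beta_j\ge1/2+u$. Conditioning on this event does not decrease $\mathbb E[\Phi]$. Indeed, the conditional distribution is obtained by resampling each group that sent a big item to $j$ until it does not, and this can only add medium arrivals.

The bin is steady with probability $1/2$ and open with probability $(1-\varepsilon)u$. By Lemma 2.1, the retained fraction is at least
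$$\Big(\frac12+\frac{(1-\varepsilon)u}{2}\Big(\frac12+u\Big)\Big)\varphi\Big(\frac12+u\Big)\ \ge\ \frac{1-\varepsilon}2\,e^{u/2}\,\varphi\Big(\frac12+u\Big)\ \ge\ \frac{1-\varepsilon}2\,\varphi\Big(\frac12\Big).$$
The first inequality uses $e^{u/2}\le1+u/2+u^2$. The second holds because $e^{x/2}\varphi(x)=\sinh(x/2)/(x/2)$ is increasing. ∎

### 2.4 Light groups: filling phase

Let $S_\tau$ be the total size of the items with label $\tau$, and let $S'_\tau$ be the total size of those among them that arrive in $D$. The sample is *good* if all of the following hold.

- **(a)** The selected groups have total size at most $(1-\varepsilon)m/2$.
- **(b)** They contain at most $t\sum_j\beta_j+h/4$ big items. For each label $\tau$, at most $t\tau h+h/4$ of these have size more than $1-r_\tau$.
- **(c)** For each label $\tau$, $S_\tau\le(1/2-\varepsilon/4)hr_\tau$.
- **(d)** At most $\eta m$ bins are overloaded.
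- **(e)** For each label $\tau$, $S'_\tau\le S_\tau/2+\Delta$.
- **(f)** $|D|\ge m/2-\Delta$, and at least $t\sum_j\beta_j+\varepsilon m/2-\Delta$ bins are reserved.

A selected group is *regular* if it has at most $2\eta m$ unlabeled items and, for each $\tau$, at most $h'+\Delta$ items of label $\tau$ arriving in $D$.

**Lemma 2.6** *The sample is good with probability at least $1-\varepsilon^2$. Conditioned on the selection and on $\pi$, each selected group is regular with probability at least $1-\varepsilon$.*

**Proof:** A sum of independent variables in $[0,\xi]$ with mean at most $\mu$ has variance at most $\xi\mu$. The quantities in (a)–(c) are sums of independent contributions of the groups, so Chebyshev's inequality and (6) give the following bounds.

For (a), the mean is at most $tm$ and $\xi=2\eta m$. The failure probability is at most $4\eta/\varepsilon^2$.

For (b), the means are $t\sum_j\beta_j$ and, by (3), at most $t\tau h$. All of them are at most $m/2$, and $\xi=\eta m$. Each of these at most $K$ inequalities fails with probability at most $8\eta K^2$.

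For (c), there is nothing to prove if $r_\tau=0$. Otherwise the mean is at most $t(1+\varepsilon)hr_\tau\le(1/2-\varepsilon/2)hr_\tau$ by (5), and $\xi=\theta r_\tau m$. Each label fails with probability at most $8\theta K/\varepsilon^2$.

For (d), each bin is overloaded with probability at most $2\theta/\varepsilon^2$. By Markov's inequality, the failure probability is at most $2\eta/\varepsilon^2$.

Since $\eta=K^{-5}$ and $1/\varepsilon^2\le K/8$, these bounds sum to at most $9/K^2\le\varepsilon^2/2$.

For (e), the bins join $D$ by independent fair coins, which are also independent of choices 1–3. Hence
$$\mathbb E\big[(S'_\tau-S_\tau/2)^2\big]\le\tfrac14\sum_j\mathbb E[L_j^2]\le m/4 .$$
The two counts in (f) have variance at most $m$, and their means are $m/2$ and at least $t\sum_j\beta_j+\varepsilon m/2$. Thus (e) and (f) fail with probability $O(Km/\Delta^2)=o(1)$.

Finally, fix the selection and $\pi$. The items of one group arrive at distinct bins, so each count in the definition of regularity is a sum of at most $m$ independent indicators. By (4) and (5), the means are at most $\eta m$ and $h/2$. Chebyshev's inequality again gives failure probability $o(1)$. ∎

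**Lemma 2.7** *Given a good sample, we can pack all regular groups admissibly in polynomial time. Moreover, the retained items of these groups stay in the bins that retained them, except for items of total worth at most $\varepsilon U$.*

**Proof:** Delete all items of the irregular groups, whether retained or not. Each steady bin keeps its remaining retained items.

For the bins in $D$ we prepare $|D|$ *containers*, each of which will be placed in one bin. There are $h'$ containers for each label and $h'$ *spare* containers. The rest are *blank*. For a label $\tau$, the number of containers that are blank or have a label smaller than $\tau$ is
$$A_\tau=|D|-(K-\tau+2)h'\ \ge\ \frac{(\tau-2)h}2-\Delta-K\ \ge\ t\tau h+\frac h4 .\tag{7}$$
Here we used (f), $h'\le(h+1)/2$, $Kh\le m+K$ and $\varepsilon\tau\ge2$. In particular, the number $A_{K_0+1}$ of blank containers is positive.

**1. Distributing labeled items.** Fix a label $\tau$. From each group take its items of label $\tau$ that arrive in $D$, omitting at most $\Delta$ of them so that at most $h'$ remain. Pad them to exactly $h'$ with dummy items of size 0.

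Process the groups one at a time. Give each container of label $\tau$ one item, assigning larger items to containers of smaller current load. All these items have size at most $\theta r_\tau$. By induction, any two of the loads differ by at most $\theta r_\tau$: the container that was lighter receives the larger item, so their difference can shrink or change sign, but cannot exceed this bound. Discard the dummy items.

Every load is now at most $2S'_\tau/h+\theta r_\tau$. By (c) and $S'_\tau\le S_\tau$, this is at most $r_\tau$. By (c) and (e), it is also at most $1/2-\varepsilon/4+2\Delta/h+\theta\le1/2$. Therefore
$$\text{each container of label }\tau\text{ has load at most }\min\{r_\tau,1/2\}.\tag{8}$$

**2. Adding big items.** List all big items of the regular groups, including the retained ones, in non-increasing order of size. List the blank containers first, followed by the labeled containers in increasing order of label. Put the $q$-th big item in the $q$-th container.

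By (b) and (7), the number of big items is at most $tKh+h/4\le A_K$, so there are enough containers. An item that enters a container of label $\tau$ has rank greater than $A_\tau$. By (b) and (7), its size is at most $1-r_\tau$, so it fits by (8).

**3. Placing the containers.** Suppose that there are $b$ big items, of which $b'$ are retained. A bin that retained a big item gets the container holding that item.

By (b) and (f), at least $b+h'$ bins are reserved. At least $b-b'+h'$ of them retain nothing. These receive the other $b-b'$ containers with big items and the $h'$ spare containers. We call the bins that receive spare containers *spare bins*; they are empty.

All remaining containers have load at most $1/2$, and all remaining bins of $D$ retain size at most $1/2$. Match them arbitrarily. Every bin now has load at most 1.

A bin can hold two items of one group only if one of them is labeled and the other is not tiny. In each such case, unpack the labeled item. This item was not retained, since it arrived in $D$. The packing is now admissible.

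**4. Inserting the remaining items.** All big items have been packed. The unpacked items of a regular group consist of:

- at most $2\eta m$ unlabeled items;
- at most $\eta m$ items that arrived at overloaded bins, by (d);
- at most $K\Delta\le\eta m$ items omitted in Step 1;
- at most $\eta m$ items unpacked in Step 3, by (6).

Each group therefore has at most $5\eta m$ unpacked items, all of size at most $1/2$.

Call an item of $G_i$ *protected* if its worth exceeds $8U_i/(\varepsilon m)$ or its size exceeds $8s(G_i)/(\varepsilon m)$. A group has at most $\varepsilon m/4$ protected items. By (a), at any time at least $\varepsilon m$ bins have load at most $1/2$. Since $h'\le\varepsilon m/2$, at least $\varepsilon m/2$ of them are not spare.

We can therefore put each unpacked item $\ell\in G_i$ in a non-spare bin that has load at most $1/2$ and holds no protected item of $G_i$. If that bin holds another item of $G_i$, we *evict* that item and set it aside.

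At most $5\eta m$ items of each group are evicted. They are unprotected and have size at most $1/2$. Over all groups, their worth is at most $40\eta U/\varepsilon\le\varepsilon U$, and their size is at most $20\eta m/\varepsilon$.

Finally, put the evicted items in the spare bins one at a time. For a given item, at most $5\eta m$ spare bins hold an item of its group, and at most $40\eta m/\varepsilon$ have load above $1/2$. Since $45\eta m/\varepsilon<m/(2K)\le h'$, some spare bin can take it.

All regular groups are now satisfied, and the only retained items that moved are evicted ones. ∎

**Lemma 2.8** *In randomized polynomial time we can find an admissible packing with expected utility at least $\frac{1-e^{-1/2}}2P_L-4\varepsilon\,OPT$.*

**Proof:** For each sequence $(r_\tau)$, draw a sample. Apply Lemma 2.7 if it is good, and take the empty packing otherwise. Return the best packing found.

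Consider the sequence given by Lemma 2.4. The utility obtained for it is at least the retained worth minus three losses.

- The worth of the irregular groups. Its expectation is at most $\varepsilon\,\mathbb E[U]$ by Lemma 2.6.
- The loss of at most $\varepsilon U$ in Lemma 2.7.
- A loss of at most $U$ when the sample is not good.

To bound the third loss, note that the $U_i$ are independent and lie in $[0,OPT]$. Hence $\mathbb E[U^2]\le\mathbb E[U]^2+OPT\cdot\mathbb E[U]$. By the Cauchy–Schwarz inequality and Lemma 2.6, its expectation is at most $\varepsilon(\mathbb E[U]+OPT)$.

By Lemma 2.5 and $\mathbb E[U]\ge tP_L$, the expected utility is at least
$$(1-e^{-1/2}-5\varepsilon)\Big(\frac12-\varepsilon\Big)P_L-\varepsilon\,OPT\ \ge\ \frac{1-e^{-1/2}}2P_L-4\varepsilon\,OPT .\qquad∎$$

We now combine the three packings. Let $ALG$ be the expected utility of the best one. The single-group packing gives $ALG\ge P^*$. With Lemmas 2.3 and 2.8,
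$$
\begin{aligned}
OPT&=P^*+(P_H-P^*)+P_L\\
&\le ALG+\frac e{e-1}(ALG+\varepsilon\,OPT)+\frac2{1-e^{-1/2}}(ALG+4\varepsilon\,OPT)\\
&\le\rho^*\,ALG+22\varepsilon\,OPT .
\end{aligned}
$$
Rescaling $\varepsilon$ gives our main theorem.

**Theorem 2.9** *For all fixed $\varepsilon,\delta\in(0,1)$, AGAP with $m$ identical bins and groups of at most $(1-\delta)m$ items has a randomized polynomial-time algorithm with approximation ratio*
$$1+\frac e{e-1}+\frac2{1-e^{-1/2}}+\varepsilon .$$
*For $\varepsilon\le0.005$ this ratio is less than $7.67$.*

## References

[1] R. Adany, M. Feldman, E. Haramaty, R. Khandekar, B. Schieber, R. Schwartz, H. Shachnai, and T. Tamir. All-or-nothing generalized assignment with application to scheduling advertising campaigns. *ACM Transactions on Algorithms*, 12(3), 2016.

[2] L. Chen and G. Zhang. Packing groups of items into multiple knapsacks. In *STACS*, pages 28:1–28:13, 2016.

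[3] I. Doron-Arad, A. Kulik, and P. Manurangsi. Fine grained lower bounds for multidimensional knapsack. arXiv:2407.10146, 2024.

[4] I. Doron-Arad, A. Kulik, and H. Shachnai. An APTAS for bin packing with clique-graph conflicts. arXiv:2011.04273, 2020.

[5] U. Feige, S. Goldwasser, L. Lovász, S. Safra, and M. Szegedy. Interactive proofs and the hardness of approximating cliques. *Journal of the ACM*, 43(2):268–292, 1996.

[6] W. Fernandez de la Vega and G. S. Lueker. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica*, 1(4):349–355, 1981.

[7] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko. Tight approximation algorithms for maximum separable assignment problems. *Mathematics of Operations Research*, 36(3):416–431, 2011.

[8] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized Inapproximability Hypothesis under ETH. In *STOC*, 2024. arXiv:2311.16587.

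[9] A. Kulik, K. Sarpatwar, B. Schieber, and H. Shachnai. Generalized assignment via submodular optimization with reserved capacity. In *ESA*, 2019. arXiv:1907.01745.

[10] K. Sarpatwar, B. Schieber, and H. Shachnai. The preemptive resource allocation problem. arXiv:1811.07413, 2018.

## A Hardness Results

A 2-CSP instance $\Gamma$ has $k$ variables over an alphabet $[A]$ and a list of constraints, each on two variables. PIH asserts that, for some constant $\varepsilon_0>0$, no algorithm running in time $f(k)|\Gamma|^{O(1)}$, with $f$ computable, distinguishes satisfiable instances from those in which every assignment violates at least an $\varepsilon_0$ fraction of the constraints. ETH implies PIH [8, Theorem 1.2]. By *randomized PIH* we mean the same assertion for bounded-error randomized algorithms.

**Theorem A.1** *Let $\rho\ge1$ be a constant, and let $\delta:\mathbb N\to\mathbb Q\cap[0,1]$ be computable with $\delta(m)\to0$. Consider AGAP instances $I$ with $m$ identical bins, all utilities equal to 1, and groups of at most $(1-\delta(m))m$ items. Under PIH, and hence under ETH, these instances have no deterministic $\rho$-approximation running in time $f(m)|I|^{O(1)}$ for any computable $f$. Under randomized PIH, they have no randomized one.*

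**Proof:** We may assume that $\Gamma$ has at most $2k^2$ constraints. To arrange this, consider each pair of variables that carries a fraction $\alpha>0$ of the constraints, and replace these constraints by $\lceil\alpha k^2\rceil$ copies of their conjunction. Satisfiability is preserved, and the gap remains at least $\varepsilon_0/2$.

Choose a constant $r$ with $(1-\varepsilon_0/2)^r<1/(2\rho)$. A *class* is an ordered $r$-tuple of constraints; let $q$ be the number of classes. A *view* consists of a class and an assignment to the variables of that class that satisfies its $r$ constraints. There are at most $qA^{2r}$ views, and each will become a group.

A *test* is a triple consisting of a class, one of its variables, and a sign. Number the tests $1,\dots,Z$. For a view $o$ and a test $z$ with variable $X$, define the *level*
$$\lambda(o,z)=(z-1)A+\begin{cases}o(X)&\text{if }o\text{ assigns }X\text{ and the sign is }+,\\A+1-o(X)&\text{if }o\text{ assigns }X\text{ and the sign is }-,\\1&\text{if }o\text{ does not assign }X.\end{cases}$$
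Put $d(\lambda)=(q+1)^{\lambda-ZA-2}$. Then $q\,d(\lambda)\le1/4$ for every level $\lambda$.

Let $M\ge2$ be the least integer with $\delta(M2^Z-1)\le2^{-Z-1}$, and take $m=M2^Z-1$ bins. The group of a view $o$ contains $M2^{z-1}$ items for each test $z$. If $z$ belongs to the class of $o$, these items are *large*, with size $1-q\,d(\lambda(o,z))\ge3/4$. Otherwise they have size $d(\lambda(o,z))$.

Every group has $M(2^Z-1)=m-(M-1)$ items. This is at most $(1-\delta(m))m$, because $(M-1)/m\ge2^{-Z-1}$. All groups have the same utility, so the objective is proportional to the number of satisfied groups. The numbers $q$, $Z$ and $m$ are bounded by computable functions of $k$, and each size has $O(ZA\log(q+1))$ bits. The construction therefore takes time $g(k)|\Gamma|^{O(1)}$ for a computable $g$.

Suppose that $\Gamma$ is satisfiable. A satisfying assignment induces one view in each class. Give each test $z$ its own $M2^{z-1}$ bins, and put in each of these bins one item for test $z$ from each of the $q$ views. Such a bin has one large item, of some level $\lambda$, and $q-1$ other items of level at most $\lambda$. Its load is at most $1-q\,d(\lambda)+(q-1)d(\lambda)\le1$. Hence $q$ groups can be satisfied.

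**Claim A.1** *If the groups of views $o$ and $o'$ are both satisfied by an admissible packing, then $o$ and $o'$ agree on their common variables.*

**Proof:** Suppose that they disagree on $X$. One of the two tests $z$ for $X$ in the class of $o$ has $\lambda(o',z)>\lambda(o,z)$. The $M2^{z-1}$ large items of $o$ for this test lie in distinct bins, and each leaves space $q\,d(\lambda(o,z))$.

An item of $o'$ for a test $z'\ge z$ is either large or has size at least $(q+1)d(\lambda(o,z))$, so it fits in none of these bins. The group of $o'$ has only $M(2^{z-1}-1)$ items for earlier tests. It is therefore absent from at least $M$ bins. But a satisfied group is absent from exactly $M-1$ bins, a contradiction. ∎

By the claim, the satisfied groups come from distinct classes, and their views extend to a single assignment of all variables. This assignment satisfies every constraint in each of those classes. If every assignment violates an $\varepsilon_0/2$ fraction of the constraints, then at most $(1-\varepsilon_0/2)^rq<q/(2\rho)$ groups can be satisfied.

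On a satisfiable instance, a deterministic $\rho$-approximation satisfies at least $q/\rho$ groups, so it distinguishes the two cases. A randomized one satisfies at least $q/\rho$ groups in expectation and never more than $q$. It therefore reaches $q/(2\rho)$ with probability at least $1/(2\rho)$, and constantly many repetitions distinguish the cases with bounded error. ∎

Taking $\delta(m)=0$ covers AGAP with identical bins and unrestricted groups. Taking $\delta(m)=1/m$ shows that, under randomized PIH, the running time in Theorem 2.9 cannot be improved to $f(1/\delta)|I|^{O(1)}$ for a computable $f$, even if $7.67$ is replaced by a larger constant.
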